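# Capacity of a Quantum Channel for Interacting Massive Bosons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the classical capacity of a lossless, homogeneous, one-dimensional waveguide carrying spinless bosons with a repulsive contact interaction. The sender prepares an arbitrary state on one half-line, and the receiver later makes an arbitrary measurement on the other, initially empty, half-line. The mean power is bounded, and the particle number is either capped or unrestricted. In the limit of long transmission times, the capacity is given by an explicit variational formula at every coupling strength, and quantum information can be sent at the same rate. The capacity never increases with the repulsion. It lies strictly between the capacities of free fermions and free bosons, which are its strong and weak coupling limits. In particular, Pendry's bound holds for these interacting carriers and is not attained.

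---

The classical information that a quantum channel delivers is limited by the entropy of the states reaching the receiver [1]. For a field, this limit is finite only under a physical constraint, usually on the power $P$. One transverse mode of free bosons carries at most $\sqrt{\pi P/3\hbar}$ nats per unit time, and free fermions carry less by a factor $\sqrt2$ [2–4]. This limit is known as Pendry's bound. Its derivation assigns each particle to a fixed mode with a fixed velocity.

Motivated by atomic waveguides, Sen(De), Sen, Gromek, Bruß and Lewenstein asked for the capacities of channels carrying massive particles [5]. They identified the noiseless capacity with the grand-canonical entropy of a trapped gas, compared ideal bosons and fermions at equal temperature, and treated interacting fermions in a mean field approximation.

In a waveguide, however, collisions also decide *which states can get across in the available time*. The capacity then depends on the many-body dynamics. Giovannetti, Lloyd and Maccone maximized the entropy of nonlinear bosonic systems at given energy [6]. Blencowe and Vitelli found numerically that the capacity of an ideal gas with exclusion statistics falls from the Bose to the Fermi value [7]. Neither treats propagation with collisions, and we know of no earlier exact capacity for a waveguide of colliding atoms at finite coupling.

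In this Letter we find this capacity for the Lieb–Liniger gas, the standard model of bosonic atoms in a tight waveguide [8]. We then show that repulsion never helps. The proofs start from the Schrödinger equation and assume nothing about local equilibrium.

Several ideas are borrowed. The entropy in our formula has the form found by Yang and Yang [9]. The picture of free quasiparticles displaced by scattering shifts comes from generalized hydrodynamics [10,11]. Our codewords resemble the wave packets of Doyon and Hübner [12], who identify the sum over $N!$ permutations as an obstacle to a rigorous treatment. We avoid that sum by using Zamolodchikov–Faddeev operators, whose one-sided locality is familiar from Ref. [13]. We also use an exact form of the relation between the range of a conserved charge and the Fourier transform of its symbol, studied in Ref. [14].

Set $\hbar=2m=1$ and count information in nats. The Hamiltonian is
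$$H=-\sum_j\partial_{x_j}^2+2c\sum_{i<j}\delta(x_i-x_j),\qquad 0<c<\infty .$$
The sender, Alice, prepares one of $M$ states with all particles in $x<0$. After a time $\tau$ the receiver, Bob, measures the region $x>0$. The mean energy, averaged over the equiprobable messages, is at most $P\tau$. Each state has at most $J\tau$ particles, where $0<J\le\infty$. The *capacity* is the supremum of $\liminf\tau^{-1}\log M$ over families of codes whose average error vanishes as $\tau\to\infty$.

To describe the answer, let
$$\theta(k)=2\arctan\frac kc,\qquad K=\frac{\theta'}{2\pi},\qquad w_\rho(k)=\frac k\pi+K*\rho\,(k).$$
Call $\rho\in L^1(\mathbb R)$ *admissible* if $0\le\rho\le(w_\rho)_+$. With $h$ the binary entropy, put
$$\mathcal S(\rho)=\int_{w_\rho>0}w_\rho\,h(\rho/w_\rho)\,dk,$$
$$\mathcal C_c(P,J)=\max\Big\{\mathcal S(\rho):\ \rho\text{ admissible},\ \int k^2\rho\le P,\ \int\rho\le J\Big\}.\tag{1}$$
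We will prove that (1) is the capacity. The term $k/\pi$ in $w_\rho$ is the free flux of states, and $K*\rho$ accounts for the collisions.

Two elementary facts will recur.

(a) A finite positive measure $d$ with $d\le K*d$ is zero. Indeed, both sides have the same mass, so they are equal, while $\hat K(\xi)=e^{-c|\xi|}<1$ for $\xi\ne0$.

(b) Suppose that $0\le\rho_j\le w_j\le|k|/\pi+C$ and $\int k^2\rho_j\le C$. If $\rho_j\to\rho$ weakly and $w_j\to w$ locally uniformly, then $\rho\le w$ and $\limsup\int w_jh(\rho_j/w_j)\le\int wh(\rho/w)$. On compact sets this follows from joint concavity. The tails are controlled by
$$h(t)\le\lambda t+e^{-\lambda}\tag{2}$$
with $\lambda=|k|$.

Integrating $\rho\le k_+/\pi+K*\rho$ over $[-1,1]$ shows that every competitor in (1) obeys
$$\Big(1-\frac2\pi\arctan\frac1c\Big)\int_{-1}^1\rho\le\frac1{2\pi}+P.\tag{3}$$
Its mass is therefore bounded even when $J=\infty$. By (b), the maximum in (1) is attained and is right-continuous in $P$.

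*The Bethe representation.* We regard an $N$-boson wave function as an element of $L^2(W_N)$, where $W_N=\{x_1<\dots<x_N\}$. Let $\mathfrak h=L^2(\mathbb R)$, with position $x$ and momentum $k$. On $\mathfrak h^{\otimes N}$ put
$$\Theta=\tfrac12\sum_{a<b}\theta(k_b-k_a),\qquad \mathcal F_N=e^{i\Theta}\,{\textstyle\bigwedge^N}\mathfrak h,$$
and let $\Pi_N$ be the projection onto $\mathcal F_N$.

We use the orthogonality and completeness of the Bethe eigenfunctions [15] in the following form. *The map $\phi\mapsto\sqrt{N!}\,\phi|_{W_N}$ is unitary from $\mathcal F_N$ onto $L^2(W_N)$ and carries $\sum_jk_j^2$ to $H$.* Its inverse is its adjoint $\sqrt{N!}\,\Pi_N$.

We thus identify the state space with $\mathcal F=\bigoplus_N\mathcal F_N$ and call the $k_j$ rapidities. For an interval $I$, let $\mathcal F^I$ consist of the states whose wave function on $W_N$ has all particles in $I$.

The projection $\Pi_N$ averages over a unitary representation of the permutation group. An adjacent transposition exchanges $k_a$ and $k_{a+1}$, and then multiplies by $s(k_{a+1}-k_a)$, where
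$$s(u)=-e^{i\theta(u)}=1-2c\int_0^\infty e^{-cr}e^{iru}\,dr.\tag{4}$$
Decomposing into cosets gives
$$\Pi_N=\frac1N(\Pi_{N-1}\otimes1)\sum_{j=1}^N\Gamma_j,\tag{5}$$
$$(\Gamma_j\phi)(k_1,\dots,k_{N-1},k)=\prod_{l\ge j}s(k-k_l)\;\phi(k_1,\dots,k_{j-1},k,k_j,\dots,k_{N-1}).$$

Define $Z,Y:\mathcal F\to\mathfrak h\otimes\mathcal F$ by
$$Z(k)\phi=\sqrt N\,\phi(\,\cdot\,,k),\qquad Y(k)\phi=\sqrt N\,\phi(k,\,\cdot\,).$$
From now on $x$ and $k$ refer to the removed particle, and the others are called *spectators*. Summing over spectators, put $D(k)=\sum_l\theta(k-k_l)$ and $U(k)=\prod_ls(k-k_l)=\pm e^{iD(k)}$. Then
$$Z=UY,\qquad Z=e^{iD/2}V,\qquad Y=\pm e^{-iD/2}V,\tag{6}$$
where the middle equation defines $V$. The reduced operator of $V\phi$ on $\mathfrak h$ is the one-body density matrix $\gamma$ of the antisymmetric function $e^{-i\Theta}\phi$. In particular $0\le\gamma\le\|\phi\|^2$.

By (4), the factor $s(k-k_l)$ moves $x$ only to the left and $x_l$ only to the right. Hence (5) and the inversion formula give
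$$\mathcal F_N^{<a}=\Pi_NL^2\big((-\infty,a)^N\big),\qquad 1_{x>a}Z\,\mathcal F^{<a}=0.\tag{7}$$
Every such statement has a mirror image, with left and right, and $Z$ and $Y$, exchanged. The mirror image of (7), together with (5), gives
$$Z\mathcal F^{>a}\subset\mathfrak h\otimes\mathcal F^{>a},\qquad\text{and likewise}\qquad Y\mathcal F^{<a}\subset\mathfrak h\otimes\mathcal F^{<a}.\tag{8}$$
Enlarging the domain of integration from $W_N$ to $W_{N-1}\times\mathbb R$ gives
$$\Pr\nolimits_\phi(\text{some particle is in }x>a)\le\|1_{x>a}Z\phi\|^2.\tag{9}$$

For $\phi\in\mathcal F_m$ and $\chi\in\mathcal F_n$ let
$$\phi\star\chi=\binom{m+n}m^{1/2}\Pi_{m+n}(\phi\otimes\chi).$$
This product is associative, and by (7) the half-line spaces are closed under it. If $A=(-\infty,a)$ and $B=(a,\infty)$, the inversion formula shows that $\star$ realizes the physical factorization $\mathcal F=\mathcal F^A\otimes\mathcal F^B$.

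Separating the terms $j>m$ and $j\le m$ in (5), we find
$$Z(k)(\phi\star\chi)=\phi\star Z(k)\chi+Z(k)\phi\star U(k)\chi .$$
Take $\phi\in\mathcal F^A$ and $\chi\in\mathcal F^B$. The last term is supported in $x<a$ by (4) and (7). It also equals $U(k)\big(Y(k)\phi\star\chi\big)$. By (8), the operators $Z_B=1\otimes Z$ and $Y_A=Y\otimes1$ are well defined on $\mathcal F^A\otimes\mathcal F^B$, and we obtain the exact identities
$$Z=Z_B+UY_A,\qquad 1_{x>a}Z=1_{x>a}Z_B.\tag{10}$$

*The rate (1) can be achieved.* We first create some slack in a maximizer $\rho$. Let $\rho_\delta$ be the limit of the decreasing iteration $r\mapsto\min\{\rho,(w_r-\delta)_+\}$ started at $\rho$. The difference $d_\delta=\rho-\rho_\delta$ satisfies $d_\delta\le\delta+K*d_\delta$. It decreases as $\delta\downarrow0$, and by (a) its limit is zero.

Now truncate $\rho_\delta$, multiply it by a factor slightly below one, and average it over short cells. These steps change $w_{\rho_\delta}$ uniformly by arbitrarily little. By Fatou's lemma, we get step functions with entropy arbitrarily close to $\mathcal C_c$. We may therefore assume that $\rho$ is a compactly supported step function, that both constraints are strict, and that $\rho<w_\rho$ on the closed support.

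Fix a small $\epsilon>0$. Divide the support into intervals $I_i$ of length at most $\eta\ll\epsilon$, on which $\rho$ has the constant values $\rho_i$. With $q_i$ the midpoints, put
$$a_i=\tfrac12\theta'*\rho\,(q_i),\qquad X_i=(-2q_i-a_i+\epsilon,\ a_i-\epsilon).$$
Then $|X_i|=2\pi w_\rho(q_i)-2\epsilon$.

Choose smooth functions $0\le g_i\le1$ supported in $I_i$ and close in $L^1$ to its indicator. Let $\mathcal E_i$ be the spectral subspace of $T_i=g_i(k)1_{X_i}(x/\tau)g_i(k)$ for eigenvalues at least $1/2$. For large $\tau$,
$$\dim\mathcal E_i\ge2\operatorname{tr}T_i^2-\operatorname{tr}T_i=\frac{\tau|X_i|}{2\pi}\int(2g_i^4-g_i^2)+o(\tau)\ge\tau|I_i|\big(w_\rho(q_i)-\epsilon\big).$$
Every $u\in\mathcal E_i$ has the form $g_i(k)1_{X_i}(x/\tau)v$ with $\|v\|\le\sqrt2\|u\|$.

Let the code space $\mathcal V$ consist of the vectors $e^{i\Theta}G$, where $G$ has $\lfloor\tau\rho_i|I_i|\rfloor$ fermions in each $\mathcal E_i$. By Stirling's formula, $\liminf\tau^{-1}\log\dim\mathcal V$ is at least $\mathcal S(\rho)$, up to an error vanishing with $\epsilon$. For small $\eta$, the energy on $\mathcal V$ is at most $P'\tau$ with $P'<P$.

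Let $\phi\in\mathcal V$ be a unit vector, and fix the spectator rapidities. Then $V\phi$ lies in $\bigoplus_i\mathcal E_i$. On $I_i$ we have $D'/2\tau=a_i+O(\eta)+o(1)$, and every derivative of $D/\tau$ is uniformly bounded.

The position kernels of $e^{iD/2}g_i$ and $e^{-iD/2-i\tau k^2}g_i$ are oscillatory integrals over $k\in I_i$. For an input position $y\in\tau X_i$, their phases have derivatives
$$x-y+D'/2\ge x+1+\epsilon\tau/2\qquad(x>-1),$$
$$x-y-D'/2-2\tau k\le x-\epsilon\tau/2\qquad(x<0).$$
Repeated integration by parts and (6) give, uniformly in $\phi$,
$$\|1_{x>-1}Z\phi\|+\|1_{x<0}Ye^{-i\tau H}\phi\|=O(\tau^{-\infty}).$$
By (9) and its mirror image, all particles start in $x<-1$ and end in $x>0$, except with probability $O(\tau^{-\infty})$.

Multiply the wave function by $\zeta(x_N)$, where $\zeta$ falls linearly from $1$ to $0$ on $[-1,0]$. This changes $\phi$ by $O(\tau^{-\infty})$, and raises the square root of its energy by at most $O(\tau^{-\infty})$. The resulting subspace lies in $\mathcal F^{<0}$ and obeys the constraints. On it, $e^{-i\tau H}$ is within $o(1)$ in norm of an isometry into $\mathcal F^{>0}$. Every rate below $\mathcal C_c$ is thus achievable, for quantum as well as classical information.

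*Phase-space measures.* The converse must deal with arbitrary states. In this section and the next, states have at most $\bar J\tau$ particles for a fixed finite $\bar J$, and operator norms refer to such states. States may be entangled with an auxiliary system, and we pass to subsequences in $\tau$ without comment.

Let $\mathcal M$ be the compact space of positive measures on $\mathbb R$ of mass at most $\bar J$, with the topology defined by $C_0(\mathbb R)$. The empirical measure $\hat\rho=\tau^{-1}\sum_l\delta_{k_l}$ is an $\mathcal M$-valued observable on $\mathcal F$.

If $b'$ is smooth and compactly supported, Fourier expansion and the bound $\|[e^{irx},f(k)]\|\le|r|\,\|f'\|_\infty$ give
$$\|[b(x/\tau),f(k)]\|\le C_b\|f'\|_\infty/\tau .\tag{11}$$
So the operators $b(x/\tau)$, $g(k)$ and $F(\hat\rho)$ commute up to $o(1)$, for $b\in C[-\infty,\infty]$, $g\in C_0(\mathbb R)$ and $F\in C(\mathcal M)$. A bounded family $v_\tau\in\mathfrak h\otimes\mathcal F$ therefore has a Wigner measure [16]. This is a positive measure $m$ on $[-\infty,\infty]\times\mathbb R\times\mathcal M$ with
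$$\langle v_\tau,\,b(x/\tau)g(k)F(\hat\rho)\,v_\tau\rangle\to\int b(x)g(k)F(\rho)\,dm .$$
By the Cauchy–Schwarz inequality, if two families have mutually singular measures, the measure of their sum is the sum of their measures. A projection acting on the spectators can only lower the $(x,k)$ marginal.

Multiplying $v_\tau$ by $e^{i\alpha D-i\tau tk^2}$ transports $m$ by
$$x\mapsto x-\alpha\,\theta'*\rho\,(k)+2tk.\tag{12}$$
To see this, use a partition of unity in $(k,\rho)$ so fine that $\alpha\theta'*\rho-2tk$ is within $\delta$ of a constant $a$ on each piece. There the multiplier equals $e^{i\tau ak}f(k)$, where $f$ extends to a unimodular function with $|f'|\le\delta\tau$. The first factor translates $x/\tau$ by $-a$. By (11), conjugation by the second changes $b(x/\tau)$ by at most $C_b\delta$. Now let $\delta\to0$.

For a bounded family $\Phi$ in $\mathcal F$, let $\mu$ be the limiting distribution of $\hat\rho$. Let $n[\Phi]$ and $\nu[\Phi]$ be the measures of $Z\Phi/\sqrt\tau$ and $V\Phi/\sqrt\tau$. Removing a particle changes $F(\hat\rho)$ by $o(1)$, so both have the $(k,\rho)$ marginal $\rho(dk)\mu(d\rho)$.

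For compactly supported $b$ and $g$, the operator $b(x/\tau)g(k)$ has squared Hilbert–Schmidt norm $\tau\|b\|_2^2\|g\|_2^2/2\pi$. Applying the bound on $\gamma$ to $F(\hat\rho)\Phi$, and then using (12), we get the Pauli bound
$$\nu[\Phi],\ n[\Phi]\ \le\ \frac{dx\,dk}{2\pi}\,\mu(d\rho)\qquad\text{for finite }x.\tag{13}$$
The mirror image of (7), with (6) and (12), gives
$$\Phi\in\mathcal F^{>0}\ \Longrightarrow\ n[\Phi]\text{ is supported in }x\ge-\theta'*\rho\,(k).\tag{14}$$

*Cutting the gas can only remove quasiparticles.* Take the cut at $a=0$. For a state $\Phi$, let $\Phi_B$ be the same vector with $\mathcal F^A$ counted as part of the auxiliary system. It describes Bob's particles alone on the line. We will prove that
$$n[\Phi_B]\le n[\Phi]\qquad\text{for the }(x,k)\text{ marginals}.\tag{15}$$

Let $Q_f=\sum_jf(k_j)$. Let $Q_f^I$ be its compression to $\mathcal F^I$, tensored with the identity outside $I$.

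First, short intervals carry little charge:
$$|I|=o(\tau),\quad f\in C_0(\mathbb R)\quad\Longrightarrow\quad\|Q_f^I\|=o(\tau).\tag{16}$$
Indeed, translate $I$ to $(0,|I|)$ and take any unit vectors $\Phi\in\mathcal F^I$. By (7) and (14), $n[\Phi]$ is supported in $-\theta'*\rho\le x\le0$. Then (13) gives $\rho\le K*\rho$ for $\mu$-almost every $\rho$, and so $\rho=0$ by (a).

Second, charges add across the cut. Suppose that $f(k)=\int_0^\ell e^{-irk}v(r)\,dr$ with $v\in L^1$. By (7), $Q_f$ preserves $\mathcal F^{>0}$ and maps $\mathcal F^{<0}$ into $\mathcal F^{<\ell}$. It is also a derivation of $\star$. For $\phi\in\mathcal F^{<0}$, $\psi\in\mathcal F^{(0,\ell)}$ and $\chi\in\mathcal F^{>\ell}$, it follows that
$$(Q_f-Q_f^{>0})(\phi\star\psi\star\chi)=(Q_f\phi\star\psi)\star\chi .$$
Thus $Q_f-Q_f^{>0}$ acts only on the region $x<\ell$. Compressing to $\mathcal F^{<\ell}$ identifies it as $Q_f^{<\ell}-Q_f^{(0,\ell)}$.

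Translate this identity by $-\ell$, compress it to $\mathcal F^{<\ell}$, and use the result to eliminate $Q_f^{<\ell}$. This gives
$$Q_f=Q_f^A+Q_f^B+Q_f^{(-\ell,\ell)}-Q_f^{(-\ell,0)}-Q_f^{(0,\ell)}.\tag{17}$$
By adjoints and linearity, (17) holds whenever $v$ is supported in $[-\ell,\ell]$. It also holds for $f=1$. By (16) and density,
$$\|Q_f-Q_f^A-Q_f^B\|=o(\tau)\qquad(f\in C_0(\mathbb R)).\tag{18}$$

Third, $U$ moves little charge across the cut:
$$\sup_q\big\|U(q)^*Q_f^AU(q)-Q_f^A\big\|=o(\tau)\qquad(f\in C_0(\mathbb R)).\tag{19}$$
Take $f$ real and put $T=U(q)^*Q_f^AU(q)$. For $u\in L^2(B)$, the operator $R_u\Phi=\Phi\star u$ acts only on Bob's factor. Moreover $U(q)R_u=R_{u'}U(q)$, where $u'=s(q-k)u$ lies in $L^2(B)$ by (4). So $T$ commutes with every $R_u$ and, being self-adjoint, with every $R_u^*$.

By (7) and (9), the joint kernel of the $R_u^*$ is $\mathcal F^A$. By the mirror image of (7), the $R_u$ generate $\mathcal F^B$ from the vacuum. Hence $T$ acts only on Alice's factor, and it suffices to prove (19) for expectations in unit vectors $\phi\in\mathcal F^A$.

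Since $U(q)$ commutes with $Q_f$, (18) reduces this to showing that $Q_f^B$ has expectation $o(\tau)$ in $U(q)\phi$. Now $Z(k)U(q)=s(q-k)U(q)Z(k)$. By (4), (7) and (9), the state $U(q)\phi$ has a particle beyond $\sqrt\tau$ with probability at most $4\bar J\tau e^{-2c\sqrt\tau}$. Applying (16) to $(0,\sqrt\tau)$ proves (19). By (18), the same estimate holds for $Q_f^B$.

We can now prove (15). By (18), $Q_f/\tau$ commutes up to $o(1)$ with the projections onto $\mathcal F^A$ and $\mathcal F^B$. By the Stone–Weierstrass theorem, so does every $F(\hat\rho)$. Its compressions to the two factors are therefore multiplicative in $F$ up to $o(1)$. They define two more variables $\rho_A,\rho_B$ in any Wigner measure, and (18) gives $\rho=\rho_A+\rho_B$.

By (19), $U$ commutes up to $o(1)$ with continuous functions of $\rho_A$ and $\rho_B$. Applying (12) after multiplying by such functions shows that $U$ preserves $\rho_A,\rho_B$ and shifts $x$ by $-\theta'*(\rho_A+\rho_B)$.

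Consider the two terms of $Z\Phi/\sqrt\tau$ in (10). By (13) and (14), the measure of $Z_B\Phi/\sqrt\tau$ is carried by
$$x>-\theta'*\rho_B(k).$$
By the mirror image of (14), the measure of $Y_A\Phi/\sqrt\tau$ is supported in $x\le\theta'*\rho_A(k)$. The measure of $UY_A\Phi/\sqrt\tau$ is then supported in
$$x\le-\theta'*\rho_B(k).$$
The two measures are mutually singular, so they add. This proves (15).

*No higher rate is possible.* Suppose that a family of codes achieves a rate $R$. Let $\Psi$ purify the average input, and put $\Phi=e^{-i\tau H}\Psi$. Below, $C$ denotes constants independent of $\tau$.

We first count the relevant particles. On a unit interval with Neumann conditions, two particles have ground state energy $e_2>0$, and $n$ particles have energy at least $\lfloor n/2\rfloor e_2$. Hence the mean number of particles in any interval $I$ is at most $|I|+C\tau$.

By the continuity equation and the Cauchy–Schwarz inequality, $\langle\sum_jb(x_j)^2\rangle^{1/2}$ changes at a rate of at most $2\|b'\|_\infty\sqrt{P\tau}$. The same holds for $\|b(x)Ze^{-itH}\Psi\|$, since the removed particle evolves freely and $\|kZ\Psi\|^2=\langle H\rangle$. Both quantities vanish initially if $b=0$ on $x<0$. With $\beta$ a smooth step rising from $0$ to $1$ on $[0,1]$, we obtain for $L\ge0$ and $\lambda\ge1$
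$$\langle N_{x>-L\tau}\rangle_\Phi\le(L+C)\tau,\qquad\|\beta(x/\lambda\tau)Z\Phi\|\le C\sqrt\tau/\lambda .\tag{20}$$

Fix a small $\epsilon>0$. Choose $J_1$, then $L>2J_1/c$, and then $\bar J\ge J_1$, so that each of the events $N_B\le J_1\tau$ and $N_{x>-L\tau}\le\bar J\tau$ has probability at least $1-\epsilon$. If $J<\infty$, take $J_1=\bar J=J$.

Let $\Phi'$ be the projection of $\Phi$ onto the second event, with the region $x<-L\tau$ counted as auxiliary. Let $\chi$ be the projection of $\Phi'_B$ onto the first event. Then $\|\chi\|^2\ge1-2\epsilon$. Write $\mu$ for the limiting distribution of $\hat\rho$ in $\chi$.

Next we bound the tails of Bob's state. Let $0\le F\le1$ be a smooth function of finitely many integrals $\int f_i\,d\rho$ with $f_i\in C_c^\infty$, and suppose that $p_F=\int F^2d\mu>0$. Let $\sigma_F$ be the number-diagonal part of the normalized reduced state of $F(\hat\rho)\chi$. Its fermionic one-body matrix $\gamma_F$ satisfies
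$$\operatorname{tr}\gamma_F1_{|x|>\lambda\tau}+\operatorname{tr}\gamma_F1_{|k|>\lambda}\le C_F\,\tau/\lambda\qquad(\lambda\ge2).\tag{21}$$

For the first term, $VF(\hat\rho)\chi$ is obtained from either $Z\chi$ or $Y\chi$ by a bounded multiplier whose $k$-derivative is $O(\tau)$. By (11), this multiplier commutes with $\beta(\pm x/\lambda\tau)$ up to $O(1/\lambda)$. The right tail of $Z\chi$ is bounded by (10) and (20), and $Y\chi$ vanishes for $x<0$.

For the second term, apply (17) to $f(k)=1-\sin(\ell k)/\ell k$ with $\ell=2/\lambda$. We have $0\le f\le\min\{2,\ell^2k^2/6\}$, so
$$Q_f^B\le\ell^2H/6+2N_{(-\ell,\ell)}.$$
The square root of the particle density of $\Phi$ has squared $H^1(-1,1)$ norm at most $C\tau$. The density is therefore at most $C\tau$ on this interval, and $\langle Q_f^B\rangle_\Phi\le C\tau/\lambda$. The number projections and $F(\hat\rho)$ can only lower this expectation. Since $f\ge1/2$ for $|k|\ge\lambda$, (21) follows.

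We now use the fact that the signal started on the left. The vector $kZ\Psi/\sqrt\tau$ has squared norm at most $P$ and is supported in $x\le0$. Apply (12) with $\alpha=0$, counting all spectators as auxiliary. The $(x,k)$ measure $m$ of $kZ\Phi/\sqrt\tau$ then has mass at most $P$ and is supported in $x\le2k$.

Let $b$ be a smooth cutoff supported in $(-L,\infty]$. By (10) for the cut at $-L\tau$, the vector $b(x/\tau)Z\Phi'$ is a spectator projection of $b(x/\tau)Z\Phi$. The latter has norm $O(\sqrt\tau)$ by (20). Commuting $k$ through $b(x/\tau)$ therefore gives $k^2\,n[\Phi']\le m$ on $x>-L$, for the $(x,k)$ marginals.

By (15), this bound passes to $n[\chi]$. By (14), $n[\chi]$ lives in $x\ge-2J_1/c>-L$. By (13), (10) and (20), it gives no weight to $k=0$. Hence
$$n[\chi]\text{ is supported in }-\theta'*\rho\,(k)\le x\le2k,\qquad\int k^2\,dn[\chi]\le P.\tag{22}$$
This window has length $2\pi(w_\rho)_+$.

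It remains to count states. Let $\sigma$ be Bob's average state, $E_i$ his decoding operators, and $p_{\rm err}$ the average error. For $0\le T\le1$, the gentle measurement lemma [17] gives
$$\operatorname{tr}\sigma T\le\frac1M\sum_i\operatorname{tr}TE_i+2\sqrt{p_{\rm err}}\le\frac{\operatorname{tr}T}M+2\sqrt{p_{\rm err}}.$$
Let $\Lambda$ be the spectral projection of $\sigma_F$ for eigenvalues above $e^{-\tau R'}$, where $R'<R$. Take for $T$ the compression of $F(\hat\rho)\Lambda F(\hat\rho)$ to $\mathcal F^B$. It has trace at most $e^{\tau R'}$ and commutes with both number projections. Thus $\langle\chi,T\chi\rangle\le\operatorname{tr}\sigma T\to0$, and so $\operatorname{tr}\sigma_F\Lambda\to0$. The von Neumann entropy therefore satisfies
$$\liminf\,\tau^{-1}S(\sigma_F)\ge R.\tag{23}$$

For an upper bound, let $u_\tau(x,k)\in[0,1]$ be the expectation of $\gamma_F$ in a Gaussian wave packet of width $\sqrt\tau$ centered at $(\tau x,k)$. A quasi-free fermionic state maximizes the entropy at given one-body matrix. This fact and Jensen's inequality give
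$$S(\sigma_F)\le\operatorname{tr}h(\gamma_F)\le\frac\tau{2\pi}\iint h(u_\tau)\,dx\,dk.$$
These Husimi functions have the same weak limit as the Wigner functions [16]. So $u_\tau\to u$ weakly, where $u/2\pi$ is the density of the $(x,k)$ marginal of $F^2\nu[\chi]/p_F$.

By (21), $\iint(|x|+|k|)^{1/2}u_\tau$ is bounded. Using concavity on compact sets, and (2) with $\lambda=(|x|+|k|)^{1/4}$ outside them, we deduce from (23) that $R\le\iint h(u)/2\pi$.

Put
$$\rho_F=\frac1{p_F}\int F(\rho)^2\rho\,\mu(d\rho),\qquad w_F(k)=\max_{\rho\in\operatorname{supp}F}\big(w_\rho(k)\big)_+ .$$
By (12) and (22), $\nu[\chi]$ lives in the windows $-\frac12\theta'*\rho\le x\le2k+\frac12\theta'*\rho$, which are nested for fixed $k$. So $u(\cdot,k)$ lives in an interval of length $2\pi w_F(k)$, and its integral is $2\pi\rho_F(k)$. Jensen's inequality gives
$$\rho_F\le w_F,\qquad R\le\int w_F\,h(\rho_F/w_F)\,dk.\tag{24}$$

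Finally, take finite partitions of unity $\sum F^2=1$ on $\mathcal M$, made of such functions, with mesh tending to zero. By (22), each contains an $F$ with $p_F>0$ and $\int k^2\rho_F\le P/(1-2\epsilon)$. Along a subsequence, their supports shrink to a point $\rho\in\mathcal M$. Then $\rho_F\to\rho$ weakly and $w_F\to(w_\rho)_+$ locally uniformly.

By (b) and (24), $\rho$ is admissible and $R\le\mathcal C_c(P/(1-2\epsilon),J)$. Letting $\epsilon\to0$ completes the converse. A code for a subspace is also a code for classical messages, so we have proved

**Theorem 1.** *For $0<c<\infty$, $P>0$ and $0<J\le\infty$, the classical capacity of the Lieb–Liniger waveguide is $\mathcal C_c(P,J)$, as given by (1). This is also the supremum of rates at which a subspace of states obeying the constraints can be transmitted with fidelity tending to one.*

*Repulsion never helps.* Let $h_b(m)=(1+m)\log(1+m)-m\log m$. The free capacities $\mathcal C_{\rm B}$ and $\mathcal C_{\rm F}$ are the suprema of
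$$\frac1{2\pi}\int_0^\infty h_b(m)\,d\omega\qquad\text{and}\qquad\frac1{2\pi}\int_0^\infty h(m)\,d\omega$$
over occupation functions $m(\omega)\ge0$, with $m\le1$ for fermions, subject to $\int\omega m\le2\pi P$ and $\int m\le2\pi J$. For $J=\infty$ they equal $\sqrt{\pi P/3}$ and $\sqrt{\pi P/6}$ [3].

We first compare two couplings $c'<c$. Let $\rho$ be a maximizer for $c$. Close the gaps of $\rho$ on the negative axis by moving each $k<0$ to $-|\{\rho>0\}\cap(k,0)|$. This map preserves Lebesgue measure on $\{\rho>0\}$, does not decrease $k$, and increases neither $|k|$ nor any mutual distance. It can therefore only raise $w_\rho$ and $\mathcal S$, and lower the power. So we may assume that, on the negative axis, $\rho$ is positive exactly on an interval $(k_*,0)$, possibly empty.

On $(k_*,\infty)$ the function $u=k^2+\theta*\rho$ is strictly increasing, with $du=2\pi w_\rho\,dk$. Write $f(u)=\rho/w_\rho$. Since $\theta$ is odd,
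$$\int\rho=\int f\,\frac{du}{2\pi},\qquad\int k^2\rho=\int uf\,\frac{du}{2\pi},\qquad\mathcal S(\rho)=\int h(f)\,\frac{du}{2\pi}.\tag{25}$$
The coupling has disappeared from the right-hand sides. It remains to realize the same $f$ at coupling $c'$.

For a function $\kappa(u)$, put
$$G_\kappa(k)=k^2+\int\theta_{c'}\big(k-\kappa(u)\big)f(u)\,\frac{du}{2\pi}.$$
The choice $\kappa_0(u)=(c'/c)\,k(u)$ satisfies $G_{\kappa_0}(\kappa_0(u))\le u$. Let $\kappa_{j+1}(u)$ be the largest root of $G_{\kappa_j}(k)=u$. Raising $\kappa$ lowers $G_\kappa$, so by induction these roots exist and increase with $j$. They are nondecreasing in $u$ and obey $\kappa_j^2\le u+\pi\int\rho$. Their limit $\kappa$ is nondecreasing and satisfies $G_\kappa(\kappa(u))=u$.

Let $\rho'$ be the image of $f\,du/2\pi$ under $\kappa$. At coupling $c'$ we have $G_\kappa'=2\pi w_{\rho'}$. On the range of $\kappa$, the smooth function $G_\kappa$ is the increasing inverse of $\kappa$. Thus $\rho'=(f\circ G_\kappa)\,w_{\rho'}$ there, and $\rho'=0$ elsewhere. So $\rho'$ is admissible and obeys (25) with the same $f$. This proves $\mathcal C_{c'}\ge\mathcal C_c$.

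To compare with free bosons, take a maximizer $\rho$ and put
$$\omega(k)=k_+^2+2\pi\int_{-\infty}^k(K*\rho-\rho).$$
Admissibility gives $\omega'\ge0$ and $\omega'\ge2\pi(w_\rho-\rho)$, and $\omega$ runs from $0$ to $\infty$. The kernel $\int_{-\infty}^kK-1_{k>0}$ is odd, so $\int\omega\rho=\int k_+^2\rho$.

Define $m(\omega(k))=2\pi\rho(k)/\omega'(k)$ where $\omega'>0$. This occupation obeys the bosonic constraints, with power at most $\int k_+^2\rho$. Now $wh(\rho/w)=(w-\rho)\,h_b\big(\rho/(w-\rho)\big)$, and $d\,h_b(\rho/d)$ increases with $d$. Hence the entropy of $m$ is at least $\mathcal S(\rho)$, and $\mathcal C_c\le\mathcal C_{\rm B}$.

Equality would make $m$ a bosonic maximizer. Such a maximizer uses all the power, since $m(\omega/\lambda)/\lambda$ has more entropy for $\lambda>1$. It is also positive almost everywhere, since $h_b'(0)=\infty$. The first property forces $\rho=0$ for $k<0$. But then $m$ vanishes on $(0,\omega(0))$, and $\omega(0)>0$, contradicting the second. So $\mathcal C_c<\mathcal C_{\rm B}$.

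The fermionic supremum is attained, by (b). Its maximizer $m$ gives the admissible function $\rho=(k_+/\pi)\,m(k^2)$, which has strictly larger entropy because $K*\rho>0$. So $\mathcal C_{\rm F}<\mathcal C_c$.

As $c\to\infty$, the masses stay bounded by (3), so $K*\rho\to0$ uniformly. Then (b) gives $\mathcal C_c\to\mathcal C_{\rm F}$.

For $c\to0$, take a nearly optimal bosonic $m$ that is continuous and compactly supported in $(0,\infty)$, and again put $\rho=(k_+/\pi)\,m(k^2)$. Then $K*\rho\to\rho$ uniformly. So $\rho$ is admissible for small $c$, and $\mathcal S(\rho)$ tends to the entropy of $m$. We have proved

**Theorem 2.** *For $P>0$ and $0<J\le\infty$, the capacity $\mathcal C_c(P,J)$ is nonincreasing in $c$, and for every $0<c<\infty$,*
$$\mathcal C_{\rm F}(P,J)<\mathcal C_c(P,J)<\mathcal C_{\rm B}(P,J)\le\sqrt{\pi P/3}.$$
*It tends to $\mathcal C_{\rm B}$ as $c\to0$ and to $\mathcal C_{\rm F}$ as $c\to\infty$.*

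This ordering does not conflict with the advantage of fermions found in Ref. [5]. That comparison is between traps at equal temperature, whereas ours is between waveguides at equal power.

The waveguide considered here is lossless and homogeneous, and the proofs use the integrability of the contact interaction. They do not cover particle loss, attraction, or general pair potentials. The particle constraint, when imposed, is a cap on every codeword. The case $J=\infty$ shows that Pendry's bound also holds, strictly, under a constraint on the mean particle number.

In summary, we have found the exact long-time capacity of a one-dimensional channel carrying bosons with repulsive contact interactions. Collisions make the number of available states depend on the signal itself. As the repulsion grows, the capacity moves monotonically from that of free bosons to that of free fermions.
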